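# Distributed Metric Facility Location: A (1.463… + ε)-Approximation in Expected Constant Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study *metric facility location* in the *CONGEST* model, on the complete bipartite network formed by $m$ facilities and $n$ clients. Messages have $O(\log(m+n))$ bits, costs are integers that fit in a message, and opening costs are positive but need not be equal. For every $\varepsilon\in(0,1]$ we give a randomized algorithm that always returns a $(\rho^*+\varepsilon)$-approximation and runs in $O(\varepsilon^{-14})$ expected rounds, whatever the size of the network. Here $\rho^*\approx1.463$ is the approximation threshold for sequential polynomial-time algorithms, and our local computations take polynomial time. This improves on the logarithmic-round 7-approximation of Pandit and Pemmaraju (*PODC 2009*) and on the 288-approximation in expected $O((\log\log(m+n))^3)$ rounds of Hegeman and Pemmaraju (*DISC 2013*). The main step computes a sparse, nearly optimal solution of the LP relaxation in expected constant rounds. We then apply the sequential algorithm of Hajiaghayi, Mahdian and Mirrokni (2026) to its support.

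**Categories and Subject Descriptors:** C.2.4 [Computer-Communication Networks]: Distributed Systems

**General Terms:** Algorithms, Theory.

**Keywords:** Facility Location, Distributed Approximation, Primal-Dual Method, Random Sampling.

## 1. INTRODUCTION

A recurring question in distributed approximation is how much solution quality must be given up to save communication rounds. In a network of diameter two, the obstacle is bandwidth: every part of the input is nearby, but no node can read much of it quickly. We show that for metric facility location this obstacle costs almost nothing. An expected constant number of rounds suffices to come arbitrarily close to the best factor achievable in sequential polynomial time.

An instance of *facility location* has a set $F$ of $m$ facilities, a set $C$ of $n$ clients, opening costs $f_i$ and connection costs $c_{ij}$. Write $N=m+n$, $f(S)=\sum_{i\in S}f_i$ and $c(j,S)=\min_{i\in S}c_{ij}$, with $c(j,\emptyset)=\infty$. We seek a set $S\subseteq F$ minimizing $f(S)+\sum_j c(j,S)$. The instance is *metric* if $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$ for all $i,i'\in F$ and $j,j'\in C$.

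Let $\rho^*=1.463\ldots$ be the solution of $\rho=1+2e^{-\rho}$. Guha and Khuller [11] showed that metric instances are hard to approximate within any constant below $\rho^*$ (see [12, Section 1.2] for NP-hardness). For many years the best upper bound was Li's 1.488 [18]. A recent $k$-median result [21] implies the factor $\rho^*+\varepsilon$, and Hajiaghayi, Mahdian and Mirrokni [12] attain $\rho^*$ itself.

Moscibroda and Wattenhofer [20] introduced the distributed problem, in which the network is the complete bipartite graph on $F$ and $C$. Our starting point is the work of Pandit and Pemmaraju [22] on its metric version. Building on the Jain-Vazirani algorithm [16], they obtain a 7-approximation in $O(\log N)$ rounds and, for constant $k$, an $O(m^{2/\sqrt k}n^{3/\sqrt k})$-approximation in $k$ rounds. Later work improved either the factor or the time. Briest et al. [4] obtain $1.861+\varepsilon$ in $O(N^{3/4}\log^2N)$ rounds, and observe that the factor 7 can be tuned to $3+\varepsilon$. Hegeman and Pemmaraju [13] obtain 288 in expected $O((\log\log N)^3)$ rounds.

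More is known when the network is a clique. Gehweiler et al. [10] give a constant-round, constant-factor algorithm for equal opening costs. Berns et al. [2] reduce general opening costs to 2-ruling sets, which can now be computed in constant rounds [5], following [14]. That reduction loses a large constant factor. Constant-round, constant-factor results also exist for Euclidean inputs in the massively parallel model [7, 8]. Young [24] solves the LP relaxation to within $1+\varepsilon$ in polylogarithmic parallel time. We know of no earlier algorithm, on either network, that approaches the sequential factor in sublogarithmic rounds.

**Our results.** We use the synchronous *CONGEST* model, as in [13, 22]. In one round a node may send a separate $O(\log N)$-bit message to each neighbor and perform a polynomial-time computation, using private coins with rational biases. Initially it knows its ID, the costs of its incident edges and, if it is a facility, its opening cost. IDs and costs are integers of $O(\log N)$ bits, with $f_i>0$ and $c_{ij}\ge0$. For metric instances and every $\varepsilon\in(0,1]$ we obtain:

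- a $(\rho^*+\varepsilon)$-approximation in expected $O(\varepsilon^{-14})$ rounds (Theorem 18, our main result), which also holds on a clique;
- as a first step, the same factor in expected $O(\varepsilon^{-4}\log(2m/\varepsilon))$ rounds using only *local broadcast*, where a node sends the same message to all its neighbors (Theorem 12).

In both results the approximation guarantee holds on every run. Only the number of rounds is random, and it has an exponential tail. A sequential machine can simulate the network, so $\rho^*$ cannot be lowered in this model unless NP has randomized polynomial-time algorithms.

The algorithms of [2, 13, 22] choose facilities through independent sets or ruling sets, and lose a constant factor in doing so. We instead find a nearly optimal fractional solution in which each client uses $O(\varepsilon^{-2})$ facilities. Such a solution is small enough for every facility to learn it. It comes from $O(\varepsilon^{-3})$ iterations of a primal-dual process, each of which selects facilities in logarithmically many dependent steps. Our main technical result is that one client can carry out a version of this selection on behalf of the whole network, from two samples of expected size $O(m)$ words for fixed $\varepsilon$.

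We draw on several earlier ideas. The initialization uses the radii of Mettu and Plaxton [19], with client values as in [6]; these radii also speed up the sequential LP solver of [12]. The dual update is online gradient descent [25], used in the manner of Lagrangian LP solvers [23]. The sets we select resemble the maximal nearly independent sets of Blelloch et al. [3]. Slowly increasing sampling probabilities, with coins fixed in advance, are used for set cover by Dhulipala et al. [9]. Sampling elements and limiting their degrees underlies the coverage sketches of Bateni et al. [1]. Solving a sample in order to discard most of the input is the sample-and-prune method of Kumar et al. [17].

## 2. LOGARITHMIC-ROUND ALGORITHM

This section presents the local broadcast algorithm. Section 3 replaces one of its subroutines and keeps everything else. Throughout,
$$K=\lceil 2100/\varepsilon\rceil,\qquad \eta=1/K,\qquad \delta=\eta^3,\qquad L=K^2,\qquad T=(K+6)L,$$
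and $(x)_+=\max\{x,0\}$. We have not optimized constants or exponents.

After $O(1)$ rounds every node knows $m$, $n$ and its neighbors' IDs, and every client knows all opening costs. We may assume $\varepsilon\ge1/N$. Otherwise the clients can broadcast the entire input in $O(m)=O(1/\varepsilon)$ rounds, and the facilities can finish locally.

### 2.1 Background

Let $LP$ be the optimum of the standard relaxation:
$$\text{minimize}\quad \mathrm{val}(x,y)=\sum_if_iy_i+\sum_{i,j}c_{ij}x_{ij}$$
$$\text{subject to}\quad \sum_ix_{ij}=1\ \ (j\in C),\qquad 0\le x_{ij}\le y_i\le1\ \ (i\in F,\ j\in C).$$
It is a lower bound on the cost of every integral solution. Apart from standard probability bounds, the following is the only outside result used in our proofs.

**Theorem 1** ([12, Theorem 1.1]). *There is a deterministic polynomial-time algorithm that, given a rational facility location instance whose facilities and clients lie in a common metric space, possibly sharing locations, returns a solution of cost at most $\rho^*$ times the LP optimum of that instance.*

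We view a dual variable $\alpha_j\ge0$ as an *offer* by client $j$, of which $(\alpha_j-c_{ij})_+$ is available for opening facility $i$. We need weak duality in the following form.

**Lemma 2.** *If $\gamma\ge1$ and $\sum_j(\alpha_j-c_{ij})_+\le\gamma f_i$ for all $i$, then $\sum_j\alpha_j\le\gamma\cdot LP$.*

*Proof.* For an optimal $(x,y)$,
$$\sum_j\alpha_j=\sum_{i,j}x_{ij}\alpha_j\le\sum_{i,j}x_{ij}c_{ij}+\sum_iy_i\sum_j(\alpha_j-c_{ij})_+\le\gamma\cdot LP.\qquad\square$$

Given offers $\alpha$ and a set $S\subseteq F$, define the *residual offers*, the *gain* of $S$, and the *payment* to facility $i$ by
$$\alpha_j^S=\min\{\alpha_j,c(j,S)\},\qquad G(S)=\sum_j(\alpha_j-\alpha_j^S),\qquad g(i\mid S)=\sum_j(\alpha_j^S-c_{ij})_+.$$
Then $g(i\mid S)=G(S\cup\{i\})-G(S)$. The payment $g(i\mid S)$ does not increase as $S$ grows, and it is zero for $i\in S$. Facility $i$ is *overpaid* with respect to $S$ if $g(i\mid S)>(1+5\eta)f_i$.

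### 2.2 Overview of Algorithm

**Algorithm 1: Overview**

1. **Initialization Phase.** Each client computes a scale $a_j$ for its offers. All nodes learn a bound $W$ on the sum of the offers.
2. **Primal-Dual Phase.** In each of $T$ iterations, a **Sparsification Phase** selects a set of facilities and the clients adjust their offers. The $T$ sets yield a sparse fractional solution and a lower bound on $LP$.
3. **Rounding Phase.** If the fractional cost is close to the lower bound, the facilities round the solution locally. Otherwise Step 2 is restarted.

The Sparsification Phase receives offers with $\sum_j\alpha_j\le W$. For every such input, it must output a random set $S\subseteq F$, known to all clients, with two properties.

- **(S1)** No facility is overpaid with respect to $S$. This holds on every run.
- **(S2)** $E[(1+\eta)f(S)-G(S)]\le10\delta W$.

Thus the residual offers are nearly dual feasible, and the gain of $S$ covers its opening cost with a margin, up to a small expected error.

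### 2.3 Initialization Phase

Facility $i$ computes the unique $r_i>0$ with $\sum_j(r_i-c_{ij})_+=f_i$ and broadcasts it. Its *ball* $B_i=\{j:c_{ij}<r_i\}$ is nonempty. Since $r_i=(f_i+\sum_{j\in B_i}c_{ij})/|B_i|$, this number fits in a message. Client $j$ then broadcasts
$$a_j=\min_i\max\{r_i,c_{ij}\}>0.$$
Let $A=\sum_ja_j$. Each facility computes and announces the integer power of two $W$ with $(K+6)A\le W<2(K+6)A$. All this takes $O(1)$ rounds.

**Lemma 3.** $A\le LP$.

*Proof.* From $a_j\le\max\{r_i,c_{ij}\}$ we get $(a_j-c_{ij})_+\le(r_i-c_{ij})_+$. Sum over $j$ and apply Lemma 2 with $\gamma=1$. $\square$

Next we show that every client is near a ball whose members have almost equal scales.

**Lemma 4.** *For every client $j$ there is a facility $i$ with $r_i\le a_j$ and $c_{ij}\le4a_j$ such that $r_i/2\le a_{j'}\le r_i$ for all $j'\in B_i$.*

*Proof.* The bound $a_{j'}\le r_i$ holds in every ball, by the definition of $a_{j'}$. Start at a facility $i$ attaining the minimum that defines $a_j$, so that $r_i\le a_j$ and $c_{ij}\le a_j$. While some $j'\in B_i$ has $a_{j'}<r_i/2$, move to a facility $i'$ attaining the minimum that defines $a_{j'}$. Then $r_{i'}<r_i/2$ and
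$$c_{i'j}\le c_{i'j'}+c_{ij'}+c_{ij}\le\tfrac32r_i+c_{ij}.$$
The radii strictly decrease, so the walk stops. The last facility has connection cost to $j$ at most $a_j+\frac32(a_j+a_j/2+\cdots)=4a_j$. $\square$

### 2.4 The Primal-Dual Phase

Each client keeps an integer counter that determines its offer. The counter rises by one when the client is not served, and falls by up to $K$ when it is.

**Algorithm 2: Primal-Dual Algorithm for client $j$**

1. Set $z_j(1)=0$.
2. For $t=1,\dots,T$:
   - Offer $\alpha_j(t)=a_jz_j(t)/L$ and take part in the Sparsification Phase. Let $S_t$ be its output.
   - Broadcast the residual offer $\min\{\alpha_j(t),c(j,S_t)\}$.
   - If $c(j,S_t)<\alpha_j(t)$, then $j$ is *served* and sets $e_j(t)=-K$. Otherwise it sets $e_j(t)=1$.
   - Set $z_j(t+1)=(z_j(t)+e_j(t))_+$.
3. Choose the $L$ iterations with the smallest $c(j,S_t)$. For each of them, *pick* a nearest facility in $S_t$.

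Since $z_j(t)\le T$, the offers sum to at most $(K+6)A\le W$, as required. The next lemma shows in particular that Step 3 is well defined. It uses only (S1), so it holds on every run.

**Lemma 5.** *For every client $j$, at least $L$ iterations $t$ satisfy $c(j,S_t)\le11a_j$.*

*Proof.* Take $i$ from Lemma 4. Call iteration $t$ *good* if some $j'\in B_i$ has $c(j',S_t)\le6r_i$. In a good iteration,
$$c(j,S_t)\le c(j',S_t)+c_{ij'}+c_{ij}\le11a_j.$$
To count good iterations, we follow $\mu(t)=\min\{5L,\min_{j'\in B_i}z_{j'}(t)\}$.

Suppose $t$ is not good, and write $\alpha=\alpha(t)$. By (S1),
$$\sum_{j'\in B_i}(\alpha_{j'}^{S_t}-c_{ij'})\le g(i\mid S_t)\le2f_i=\sum_{j'\in B_i}2(r_i-c_{ij'}).$$
So some $j'\in B_i$ has $\alpha_{j'}^{S_t}\le2r_i$. As $c(j',S_t)>6r_i$, this means $\alpha_{j'}\le2r_i\le4a_{j'}$, and hence $\mu(t)\le4L$.

A member of $B_i$ whose counter is at most $6L$ offers at most $6r_i$. It is therefore not served, and its counter rises by one. A counter above $6L$ stays above $6L-K\ge5L$. It follows that $\mu(t+1)=\mu(t)+1$.

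In a good iteration $\mu$ falls by at most $K$. If $\nu$ iterations are good, then $5L\ge\mu(T+1)\ge(T-\nu)-K\nu$. Substituting $T=(K+6)L$ gives $\nu\ge L$. $\square$

Let $x_{ij}$ be the number of times $j$ picks $i$, divided by $L$, and let $y_i=\max_jx_{ij}$. This is a feasible fractional solution. Let $D_t$ be the sum of the residual offers in iteration $t$, and put
$$\Lambda=\frac{\max_tD_t}{1+5\eta}.$$
By (S1) and Lemma 2, on every run,
$$\Lambda\le LP\le\mathrm{val}(x,y).\tag{1}$$

**Lemma 6.** $E[\mathrm{val}(x,y)-\Lambda]\le170\eta\cdot LP$.

*Proof.* Let $C_t$ be the set of clients served in iteration $t$. The gain of $S_t$ is $G_t=\sum_{j\in C_t}(\alpha_j(t)-c(j,S_t))$, and $D_t=\sum_j\alpha_j(t)-G_t$. Put
$$\mathrm{cost}_t=f(S_t)+\sum_{j\in C_t}c(j,S_t),\qquad\Delta_t=(1+\eta)f(S_t)-G_t.$$
Since $(K+1)f(S_t)=K\Delta_t+KG_t$, we have
$$(K+1)\,\mathrm{cost}_t=K\Delta_t-G_t+(K+1)\sum_{j\in C_t}\alpha_j(t)=K\Delta_t+D_t-\sum_j\alpha_j(t)e_j(t).\tag{2}$$

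To bound the last sum, let $P(z)=z^2/2+Kz$. For $z\ge0$, the quantity $P((z+e)_+)-P(z)-ze$ equals

- $K+\frac12$ if $e=1$;
- $-K^2/2$ if $e=-K$ and $z\ge K$;
- $-z^2/2$ if $e=-K$ and $z<K$.

In each case it is at most $K+1$. Write $z_j=z_j(T+1)$. Summing over the iterations and multiplying by $a_j/L$ gives
$$-\sum_t\alpha_j(t)e_j(t)\le a_j\left((K+6)(K+1)-\frac{z_j^2}{2L}\right).\tag{3}$$

Now suppose $j$ is served $s_j$ times. If $s_j\ge L$, it could choose $L$ iterations in which it is served. If $s_j<L$, it could choose all of these together with $L-s_j$ further iterations from Lemma 5. Its actual choice costs no more. Also, $Ly_i$ is at most the number of iterations $t$ with $i\in S_t$. Therefore
$$L\cdot\mathrm{val}(x,y)\le\sum_t\mathrm{cost}_t+\sum_j11a_j(L-s_j)_+.\tag{4}$$
Moreover $z_j\ge\sum_te_j(t)=T-(K+1)s_j$, which implies $(K+1)(L-s_j)_+\le z_j$.

Multiply (4) by $K+1$, and use (2), (3) and $11z-z^2/(2L)\le61L$. We get
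$$(K+1)L\cdot\mathrm{val}(x,y)\le\sum_t(D_t+K\Delta_t)+\big((K+6)(K+1)+61L\big)A.$$
We have $T/((K+1)L)\le1+5\eta\le2$ and $D_t\le(1+5\eta)\Lambda$. Hence
$$\mathrm{val}(x,y)\le(1+15\eta)\Lambda+64\eta A+\frac{K}{(K+1)L}\sum_t\Delta_t.$$
By (S2), the expectation of the last term is at most $2K\cdot10\delta W\le40\eta^2(K+6)A\le88\eta A$. Both $\Lambda$ and $A$ are at most $LP$, and $15+64+88\le170$. $\square$

### 2.5 The Sparsification Phase

Adding overpaid facilities to $S$ one at a time would give (S1) and (S2), but slowly. Adding many at once may count the same offer towards several facilities. The next two lemmas bound this overcounting, and we will use them again in Section 3.

**Lemma 7.** *Fix $S\subseteq F$, and let $J$ contain each facility $i$ independently with probability $p_i$. Then*
$$\sum_ip_i\,E[g(i\mid S\cup J)]\le E[G(S\cup J)-G(S)].$$

*Proof.* Order the facilities, and let $J_{<i}$ consist of the members of $J$ that precede $i$. Then $G(S\cup J)-G(S)=\sum_{i\in J}g(i\mid S\cup J_{<i})$. The event $i\in J$ is independent of $J_{<i}$, and $g(i\mid S\cup J_{<i})\ge g(i\mid S\cup J)$. Take expectations. $\square$

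A *sweep* is a process with steps $b=1,\dots,d$, fixed probabilities satisfying $\pi_{b+1}=(1+\eta)\pi_b$, and random candidate sets $Q_1\supseteq\dots\supseteq Q_d$. Let $S^{(b)}$ be the set $S$ just before step $b$. In that step, each member of $Q_b$ joins $S$ independently with probability $\pi_b$, using coins that are independent of $(Q_b,S^{(b)})$. Let $J_b$ be the set of facilities that join.

**Lemma 8.** *Every sweep satisfies*
$$E\Big[\sum_b\sum_{i\in J_b}g(i\mid S^{(b)})\Big]\le E\Big[\pi_1\sum_{i\in Q_1}g(i\mid S^{(1)})\Big]+(1+\eta)\,E\big[G(S^{(d+1)})-G(S^{(1)})\big].$$

*Proof.* Put $\Phi_b=\pi_b\sum_{i\in Q_b}g(i\mid S^{(b)})$. The left side equals $\sum_bE[\Phi_b]$. Since $Q_{b+1}\subseteq Q_b$,
$$\Phi_{b+1}\le(1+\eta)\,\pi_b\sum_{i\in Q_b}g(i\mid S^{(b)}\cup J_b).$$
Lemma 7, applied conditionally on $(Q_b,S^{(b)})$, gives $E[\Phi_{b+1}]\le(1+\eta)E[G(S^{(b+1)})-G(S^{(b)})]$. Sum over $b<d$ and use the monotonicity of $G$. $\square$

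**Algorithm 3: Logarithmic-round Sparsification Phase**

1. Set $S=\emptyset$ and $d=1+K\lceil\log_2(m/\delta)\rceil$.
2. For $b=1,\dots,d$: the clients broadcast their residual offers. Each overpaid facility then joins $S$ with probability $\pi_b=(1+\eta)^{b-d}$ and broadcasts its decision.

**Lemma 9.** *Algorithm 3 satisfies (S1) and (S2), and takes $O(K\log(mK))$ rounds of local broadcast.*

*Proof.* Payments never increase and $\pi_d=1$, so (S1) holds. The algorithm is a sweep whose candidates are the currently overpaid facilities. Since $(1+\eta)^K\ge2$, we have $\pi_1\le\delta/m$. Every payment is at most $W$, so Lemma 8 gives
$$(1+5\eta)E[f(S)]\le\delta W+(1+\eta)E[G(S)].$$
As $(1+\eta)^2\le1+5\eta$, this implies (S2). Each of the $d$ steps takes $O(1)$ rounds. $\square$

### 2.6 Analysis

In the Rounding Phase, each client $j$ broadcasts its $L$ picks, sending $(i,f_i,c_{ij})$ for each. This takes $O(L)$ rounds. Every facility now knows $(x,y)$, its value, and $\Lambda$. The facilities *accept* if
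$$\mathrm{val}(x,y)\le(1+\varepsilon/2)\Lambda,$$
and announce their common decision. A *trial* consists of the Primal-Dual Phase, run with fresh coins, followed by this check.

**Lemma 10.** *A trial is accepted with probability at least $3/4$.*

*Proof.* By (1), $\mathrm{val}(x,y)-\Lambda$ is nonnegative. By Lemma 6 and Markov's inequality, with probability at least $3/4$ it is at most $680\eta\cdot LP\le(\varepsilon/3)\mathrm{val}(x,y)$. In that case $\mathrm{val}(x,y)\le\Lambda/(1-\varepsilon/3)\le(1+\varepsilon/2)\Lambda$. $\square$

After acceptance, each facility builds the graph $H$ whose edges are the pairs $ij$ with $x_{ij}>0$, of length $c_{ij}$, and whose vertices are the endpoints of these edges. Each component of $H$, with its shortest-path distances, is a facility location instance. Every facility runs the algorithm of Theorem 1 on every component, and all obtain the same answer. The selected facilities open and announce this. Each client connects to its nearest open facility.

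**Lemma 11.** *After an accepted trial, the resulting solution costs at most $(\rho^*+\varepsilon)LP$.*

*Proof.* The restriction of $(x,y)$ to a component is feasible for that component, and the distance between the ends of an edge $ij$ is at most $c_{ij}$. So the LP optima of the components sum to at most $\mathrm{val}(x,y)$. By Theorem 1, the solution costs at most $\rho^*\mathrm{val}(x,y)$ when distances are measured in $H$.

By the triangle inequality and induction on the number of edges, every path in $H$ from a facility $i$ to a client $j$ has length at least $c_{ij}$. The true cost is therefore no larger. Finally, $\rho^*\mathrm{val}(x,y)\le\rho^*(1+\varepsilon/2)\Lambda\le(\rho^*+\varepsilon)LP$. $\square$

A trial makes $T=O(K^3)$ calls to the Sparsification Phase, so Lemmas 9–11 give our first result.

**Theorem 12.** *In the model of Section 1, for every $\varepsilon\in(0,1]$, a $(\rho^*+\varepsilon)$-approximation to metric facility location can be computed in expected $O(\varepsilon^{-4}\log(2m/\varepsilon))$ rounds of local broadcast.*

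## 3. THE CONSTANT-ROUND ALGORITHM

Only the Sparsification Phase takes a number of rounds that depends on the size of the network. The rest of the analysis uses nothing about it beyond (S1) and (S2). We now achieve these properties in expected $O(K^{10}\log^2K)$ rounds. In this section the offers $\alpha$ are fixed, with $\sum_j\alpha_j\le W$.

### 3.1 The Sparsification Phase

#### 3.1.1 Motivation

A client can receive $m$ words per round. We would like one client, the *leader*, to run sweeps by itself, estimating the payments from random samples of clients. It can afford to learn only a constant number of connection costs per facility, on average. Three difficulties arise.

First, opening costs vary widely, and a cheaper facility needs a denser sample. We process facilities in increasing order of cost class. Then a facility's edges are needed only for the samples of its own and more expensive classes, whose densities fall geometrically.

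Second, a facility may be receiving payments from a great many clients. We begin by adding a random set of facilities of small total cost to $S$. This lowers the residual offers enough to leave few relevant edges on average.

Third, a mistake about an expensive facility is costly, so its estimates must be more reliable, and this requires more than a constant number of edges. We therefore make two passes. In the first, an expensive facility participates only with small probability. That pass leaves so few expensive facilities overpaid that all of them can participate in the second.

#### 3.1.2 The Sparsification Algorithm

We first describe a sequential random process, and implement it in Section 3.2. Put $u=\delta W/m$. Facility $i$ is *cheap* if $f_i\le u$. Otherwise its *class* is the integer $\ell(i)\ge1$ with
$$4^{\ell(i)-1}u<f_i\le4^{\ell(i)}u.$$
In particular,
$$\sum_{i\text{ not cheap}}4^{-\ell(i)}f_i\le mu=\delta W.\tag{5}$$
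An overpaid facility has $f_i<W$, so only classes up to $\ell_{\max}=\lceil\log_4(m/\delta)\rceil$ matter. For each class define
$$d_\ell=1+K\big(\ell+\lceil\log_2(1/\delta)\rceil\big),\qquad\lambda_\ell=\lceil\log_2(4^\ell d_\ell)\rceil,\qquad w_\ell=\frac{\eta^2\,4^{\ell-1}u}{6\lambda_\ell}.$$
A *class-$\ell$ sample* $R$ contains each client $j$ independently with probability $\sigma_{j\ell}=\min\{1,\alpha_j/w_\ell\}$. It gives the following unbiased estimate of $g(i\mid S)$:
$$\hat g_R(i\mid S)=\sum_{j\in R}\frac{(\alpha_j^S-c_{ij})_+}{\sigma_{j\ell}}.$$

**Algorithm 4: A pass with parameters $\tau_\ell\in(0,1]$**

1. Let $V$ be the set of facilities that are overpaid with respect to the current $S$.
2. *Seeding.* Each $i\in V$ joins $S$ independently with probability $\theta_i=\delta\,2^{-\ell(i)}\tau_{\ell(i)}$.
3. For $\ell=1,\dots,\ell_{\max}$, let $Q$ be the set of class-$\ell$ members of $V$, and for $b=1,\dots,d_\ell$ perform *step $(\ell,b)$*:
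   - Draw a fresh class-$\ell$ sample $R=R_{\ell,b}$.
   - *Test.* Delete from $Q$ every $i$ with $\hat g_R(i\mid S)<(1+4\eta)f_i$.
   - Each remaining member of $Q$ joins $S$ independently with probability $\pi_{\ell,b}=\tau_\ell(1+\eta)^{b-d_\ell}$.

**Algorithm 5: Constant-round Sparsification Phase**

1. Let $S$ be the set of cheap facilities.
2. Run a pass with $\tau_\ell=2^{-\ell}$.
3. Run a pass with $\tau_\ell=1$.
4. Add to $S$ every facility that is still overpaid.

Cheap facilities are in $S$ from the start, so every member of $V$ has a class. The steps for each class form a sweep. Since $(1+\eta)^K\ge2$, the first and last probabilities of that sweep satisfy
$$\pi_{\ell,1}\le\delta\,2^{-\ell}\tau_\ell,\qquad\pi_{\ell,d_\ell}=\tau_\ell.\tag{6}$$

#### 3.1.3 Analysis

Consider one pass, and condition on the set $S^0$ with which it starts. Let $S^1$ be the set after seeding and $S^2$ the set at the end. Let $J=S^2\setminus S^1$.

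A facility $i\in V$ is *misjudged* if, at the test of some step of its class, one of the following holds for the current $S$ and $R$, whether or not $i$ is still in $Q$:

- $g(i\mid S)\le(1+3\eta)f_i$ and $\hat g_R(i\mid S)\ge(1+4\eta)f_i$;
- $g(i\mid S)>(1+5\eta)f_i$ and $\hat g_R(i\mid S)<(1+4\eta)f_i$.

Let $M$ be the set of misjudged facilities.

**Lemma 13.** $E[f(M)]\le\delta W$.

*Proof.* We use the Chernoff bounds for a sum $X$ of independent variables in $[0,w]$, with $0<\xi\le1$:
$$\Pr[X\ge(1+\xi)\mu]\le e^{-\xi^2\mu/(3w)}\ \text{ if }\mu\ge E[X],$$
$$\Pr[X\le(1-\xi)\mu]\le e^{-\xi^2\mu/(2w)}\ \text{ if }0\le\mu\le E[X].$$

Fix $i\in V$ of class $\ell$ and a step $(\ell,b)$, and condition on everything before this step. The sample is fresh, so $\hat g_R(i\mid S)$ is a sum of independent terms with total mean $g(i\mid S)$. A term with $\sigma_{j\ell}<1$ lies in $[0,w_\ell]$. A term with $\sigma_{j\ell}=1$ is constant, and can be split into constants in $[0,w_\ell]$.

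Under this conditioning, at most one kind of error is possible. For the first kind take $\mu=(1+3\eta)f_i$, and for the second take $\mu=(1+5\eta)f_i$. In both cases take $\xi=\eta f_i/\mu$. Since $\mu\le2f_i$ and $f_i>4^{\ell-1}u$, the error probability is at most
$$e^{-\eta^2f_i/(6w_\ell)}\le e^{-\lambda_\ell}\le4^{-\ell}/d_\ell.$$
A union bound over the $d_\ell$ steps gives $\Pr[i\in M]\le4^{-\ell}$. Now apply (5). $\square$

The next lemma shows that a pass nearly pays for the facilities it selects, and bounds what it leaves behind.

**Lemma 14.** *Let $V'$ be the set of facilities that are overpaid with respect to $S^2$. Then:*

*(a) $(1+\eta)E[f(J)]\le E[G(S^2)-G(S^0)]+2\delta W$.*

*(b) $E\big[\sum_{i\in V'}\tau_{\ell(i)}f_i\big]\le2W$.*

*(c) If $\tau_\ell=1$ for all $\ell$, then $V'\subseteq M$.*

*Proof.* (a) Apply Lemma 8 to the sweep of each class, and add the inequalities. Every sweep starts from a superset of $S^1$. By (6) and Lemma 7, the first terms on the right sides sum to at most
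$$\sum_{i\in V}\theta_i\,E[g(i\mid S^1)]\le E[G(S^1)-G(S^0)].$$
The second terms telescope to $(1+\eta)E[G(S^2)-G(S^1)]$. So the payments to the members of $J$, each measured just before the step in which it joins, have expected sum at most $(1+\eta)E[G(S^2)-G(S^0)]$.

A member of $J\setminus M$ passed the test of the step in which it joined. Its payment at that time therefore exceeded $(1+3\eta)f_i\ge(1+\eta)^2f_i$. Thus
$$(1+\eta)E[f(J\setminus M)]\le E[G(S^2)-G(S^0)],$$
and Lemma 13 gives (a).

(b) Payments never increase, so a facility $i\in V'$ was overpaid throughout the pass. In particular $i\in V$. Unless $i\in M$, it passed every test of its class $\ell$, and so belongs to the last candidate set $Q_\ell^*$ of that class. Hence
$$V'\subseteq M\cup\bigcup_\ell Q_\ell^*.\tag{7}$$
By (6), each member of $Q_\ell^*$ joins with probability $\tau_\ell$ in the last step. So $E[\sum_\ell\tau_\ell f(Q_\ell^*)]\le E[f(J)]$. By (a) and $G\le W$, this is at most $W+2\delta W$. Adding $E[f(M)]\le\delta W$ gives (b).

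(c) If $\tau_\ell=1$, all members of $Q_\ell^*$ join $S$, and none of them is overpaid afterwards. The claim follows from (7). $\square$

**Corollary 15.** *Algorithm 5 satisfies (S1) and (S2).*

*Proof.* Line 4 ensures (S1). For (S2), let $J'$ and $J''$ be the sets $J$ of the two passes. By Lemma 14(a),
$$(1+\eta)E[f(J')+f(J'')]\le E[G(S)]+4\delta W.$$
The other members of $S$ fall into four groups.

- The cheap facilities cost at most $mu=\delta W$.
- The first seeding has expected cost $\delta\sum_{i\in V}4^{-\ell(i)}f_i\le\delta W$, by (5).
- The set $V$ of the second pass is the set $V'$ of the first. So the second seeding has expected cost $\delta E[\sum_{i\in V'}2^{-\ell(i)}f_i]\le2\delta W$, by Lemma 14(b).
- The facilities added in Line 4 have expected cost at most $\delta W$, by Lemmas 14(c) and 13.

Together they add at most $(1+\eta)\cdot5\delta W\le6\delta W$ to the bound. $\square$

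### 3.2 Wrapping Things Up

It remains to implement Algorithm 5 on the network. In $O(1)$ rounds, the facilities can announce who is in $S$, the clients can reply with their residual offers, and each facility can decide whether it is overpaid. This handles everything except Line 3 of a pass. We delegate that line to the leader, the client with the smallest ID.

After seeding, each $i\in V$ flips its $d_{\ell(i)}$ coins in advance. It is *awake* if at least one comes up heads, and in that case it broadcasts the index of the first such coin. Each client likewise decides in advance which samples $R_{\ell,b}$ contain it. None of this changes the distribution of the process.

Client $j$ then creates the *record*
$$(\ell,\ b,\ i,\ j,\ c_{ij},\ \alpha_j,\ \alpha_j^{S^1})$$
for every step $(\ell,b)$ and facility $i\in V$ such that
$$j\in R_{\ell,b},\qquad i\text{ is awake},\qquad\ell(i)\le\ell,\qquad c_{ij}<\alpha_j^{S^1}.$$
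The client can check these conditions locally. As $K=O(N)$, a record has $O(\log N)$ bits. Let $Z$ be the total number of records.

**Lemma 16.** *A pass can be implemented in $O(1+Z/m)$ rounds.*

*Proof.* Each client reports its number of records to the facility with the smallest ID. That facility replies with $Z$ and a prefix sum, which numbers the records from 1 to $Z$. The clients pass $Z$ on to all facilities, and send record number $q$ to the facility of rank $1+(q\bmod m)$ in ID order. Each facility receives at most $\lceil Z/m\rceil$ records and forwards them to the leader. This takes $O(1+Z/m)$ rounds.

We claim that the leader can now reproduce Line 3 exactly. A facility that is not awake never joins in this line. An awake facility whose first heads has index $b$ joins in step $b$ of its class if it passes tests $1,\dots,b$, and otherwise never joins. So it suffices to evaluate the tests of awake facilities.

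Suppose inductively that the leader knows $S$ before step $(\ell,b)$, and let $i$ be an awake facility of class $\ell$. A client $j\in R_{\ell,b}$ contributes to the estimate for $i$ only if $c_{ij}<\alpha_j^{S^1}$, in which case there is a record for $(\ell,b,i,j)$. That record supplies $c_{ij}$ and $\alpha_j^{S^1}$, and determines $\sigma_{j\ell}$. The leader also needs
$$\alpha_j^S=\min\Big\{\alpha_j^{S^1},\ \min_{i'\in S\setminus S^1}c_{i'j}\Big\}.$$
Every $i'\in S\setminus S^1$ is awake and has class at most $\ell$. So either there is a record for $(\ell,b,i',j)$, or $c_{i'j}\ge\alpha_j^{S^1}$ and $i'$ does not affect the minimum. The leader can therefore evaluate the test, which proves the claim.

Finally, the leader tells each facility whether it has joined, and the facilities broadcast this. $\square$

**Lemma 17.** *In either pass, $E[Z]=O(mK^{10}\log^2K)$.*

*Proof.* Condition on $S^0$, and for the moment also on $S^1$. Consider a client $j$ and a facility $i\in V$ of class $\ell$ with $c_{ij}<\alpha_j^{S^1}$. The facility is awake with probability at most $\sum_b\pi_{\ell,b}\le(K+1)\tau_\ell$.

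We have $d_k=O(Kk\log K)$ and $\lambda_k=O(k\log K)$. So the expected number of samples of class at least $\ell$ that contain $j$ is at most
$$\alpha_j\sum_{k\ge\ell}\frac{d_k}{w_k}=O(K^3\log^2K)\,\frac{\alpha_j}{u}\sum_{k\ge\ell}k^24^{-k}=O(K^3\log^2K)\,\frac{\alpha_j2^{-\ell}}{u}.$$
The samples are independent of the facility's coins. The expected number of records for the pair $(i,j)$ is thus
$$O(K^4\log^2K)\,\frac{\alpha_j2^{-\ell}\tau_\ell}{u}=O(K^4\log^2K)\,\frac{\alpha_j\theta_i}{\delta u}.\tag{8}$$

Now average over the seeding. Fix $j$, and order $V$ by nondecreasing $c_{ij}$. If $c_{ij}<\alpha_j^{S^1}$, then no facility preceding $i$ was seeded. Hence
$$E\Big[\sum_{i\in V:\ c_{ij}<\alpha_j^{S^1}}\theta_i\Big]\le\sum_{i\in V}\theta_i\prod_{i'\text{ precedes }i}(1-\theta_{i'})\le1,$$
because the middle expression is the probability that some facility is seeded.

Sum (8) over all pairs, and use $\sum_j\alpha_j\le W$ and $u=\delta W/m$. We obtain
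$$E[Z]=O(K^4\log^2K)\,\frac{W}{\delta u}=O(K^4\log^2K)\,\frac{m}{\delta^2}=O(mK^{10}\log^2K).\qquad\square$$

We can now prove the main theorem.

**Theorem 18.** *Consider metric facility location in the CONGEST model on the complete bipartite network, with $O(\log N)$-bit integer costs and positive opening costs. For every $\varepsilon\in(0,1]$ there is a randomized algorithm, using polynomial-time local computation, whose output always costs at most $(\rho^*+\varepsilon)LP$ and whose expected number of rounds is $O(\varepsilon^{-14})$. For every integer $t\ge1$, it finishes within $O(t\,\varepsilon^{-14})$ rounds with probability at least $1-2^{-t}$.*

*Proof.* Run Algorithm 1 with Algorithm 5 as its Sparsification Phase. By Corollary 15, Lemmas 10 and 11 apply. By Lemmas 16 and 17, the expected length of a trial is at most a fixed bound
$$U=O(TK^{10}\log^2K+L)=O(K^{13}\log^2K)=O(\varepsilon^{-14}).$$
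Abandon any trial that has not ended after $4U$ rounds, and start a new one. By Markov's inequality this happens with probability at most $1/4$. With Lemma 10, each trial is then completed and accepted with probability at least $1/2$, independently of the others. Both round bounds follow, and Lemma 11 bounds the cost. $\square$

For comparison with the $k$-round algorithm of [22], take $t=\lceil\sqrt k\rceil$ and $\varepsilon=\Theta(k^{-1/28})$. For all $k$ above an absolute constant, $k$ rounds then give the factor $\rho^*+O(k^{-1/28})$ with probability at least $1-2^{-\sqrt k}$.

Theorem 1 serves only as a local subroutine. Any deterministic polynomial-time algorithm with guarantee $\rho\cdot LP$ can replace it, giving the factor $\rho(1+\varepsilon/2)$ in the same number of rounds. For example, the greedy algorithm of Jain et al. [15] gives $1.61+\varepsilon$.

**Corollary 19.** *Theorem 18 also holds on a clique network in which every node is both a facility and a client.*

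*Proof.* Each node plays its two roles in the bipartite network. A clique edge then carries the traffic of two bipartite edges, so the number of rounds at most doubles. $\square$

## 4. CONCLUSIONS

For every fixed $\varepsilon>0$, metric facility location has a $(\rho^*+\varepsilon)$-approximation in an expected constant number of *CONGEST* rounds, on both the complete bipartite network and the clique. The algorithm also computes a dual bound that certifies the quality of its output.

Three questions remain. First, our failure probability after a fixed number of rounds is a small constant, and it does not tend to zero with $N$. Can constant rounds be achieved with probability $1-1/N$, or deterministically? Second, Lemma 16 relies on sending different messages to different neighbors, which the algorithms of [22] do not need. Is the same result possible with local broadcast alone? Third, our constants and the exponent of $1/\varepsilon$ are large, and we do not know the true dependence of the round complexity on $\varepsilon$.
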